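# Kesten's Trichotomy for U-Statistics and Consistency of Reversed Submartingale Models Without Integrability

Claude

*Autonomous unpublished manuscript*

Averages over the $k$-element subsets of an exchangeable sample, and measurable suprema of such averages, form reversed submartingales when they are integrable. We describe their almost sure behaviour when no integrability is assumed. For every fixed $k$, the supremum either has limit superior $+\infty$ or converges in $[-\infty,\infty)$. Hence a real U-statistic of any fixed order either converges in $[-\infty,\infty]$ or oscillates between $-\infty$ and $+\infty$. This extends Kesten's theorem for random walks. For i.i.d. samples we also extend Spitzer's series criterion, and show that the integrability in Hoeffding's strong law becomes necessary once the kernel is replaced by the U-statistic at a reversed stopping time. As an application, consider an upper semicontinuous U-process of fixed order on a compact parameter space, based on an i.i.d. sample, which identifies the true parameter and is eventually bounded above near it. Its maximum points are strongly consistent if and only if its maximum is eventually bounded above. The convergence theorem fails for kernels of infinite order.

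*AMS 2020 subject classifications.* Primary 60F15, 60G42, 62F12. Secondary 60G09, 60G40, 60B12.

*Key words and phrases:* U-statistic, U-process, exchangeable array, reversed submartingale, reversed stopping time, Kesten's trichotomy, Spitzer's series, approximating maximum, consistency.

## 1. Introduction

1. Let $X_1,X_2,\dots$ be i.i.d., and let $h(x_1,\dots,x_k,\theta)$ be symmetric in its first $k$ arguments. Many estimators are obtained by maximizing the *U-process*:

$$h_n(\theta)=\binom nk^{-1}\sum_{i_1<\dots<i_k\le n}h(X_{i_1},\dots,X_{i_k},\theta) \tag{1.1}$$

over a parameter space $\Theta$. For an integrable kernel, $h_n(\theta)$ is a reversed martingale and converges to its mean ([9], [1]). Its supremum $h_n^*(B)$ over a set $B\subset\Theta$ is then a reversed submartingale, provided that:

$$E\,h_m^*(B)^+<\infty\quad\text{for some } m\ge k. \tag{1.2}$$

Peskir [17], extending the treatment of $k=1$ by Hoffmann-Jørgensen [10], developed a theory of consistency on this basis. His Theorem 3.3 assumes upper semicontinuity and the domination condition (1.2) on small balls. For $k=m=1$ this condition goes back to Wald [19]. Larger values of $m$ were used by Kiefer and Wolfowitz [13] and studied systematically by Perlman [16]. The condition is not necessary. *The problem is to describe $h_n^*(B)$, and the maximum points of $h_n$, when (1.2) is dropped.*

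2. For a single sum of i.i.d. variables the answer is classical. Kesten [11] proved that the averages either converge in $[-\infty,\infty]$ or oscillate between $-\infty$ and $+\infty$. Spitzer's series [18] and Erickson's integrals [6] distinguish the cases. A finite limit superior occurs only when the summands are integrable.

The last fact is false for $k\ge2$: Giné and Zinn [7] found non-integrable kernels that obey the strong law. Necessary and sufficient conditions were then obtained for products of symmetric variables ([4], [20]), and by Latała and Zinn [14] for nonnegative or randomly signed kernels. These results concern two-sided convergence and draw no conclusion from a one-sided bound. We know of no earlier version of the theorems of Kesten or Spitzer for $k\ge2$.

3. We show that domination is always present, in a hidden form. If $\limsup h_n^*(B)<c$ almost surely, then there is a finite stopping time $\rho$ of the *reversed* filtration such that $h^*_{n\vee\rho}(B)$ is a reversed submartingale bounded above by $c$. Thus (1.2) becomes necessary and sufficient for $\limsup h_n^*(B)<\infty$ when $m$ is allowed to be such a stopping time (Theorems 2.4 and 2.5). For every fixed order $k$ this gives:

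- the trichotomy for real U-statistics and exchangeable arrays (Theorem 3.1);
- convergence of every bounded U-statistic in a separable Banach space and, for i.i.d. samples, a converse of Hoeffding's law with a formula for the limit (Theorem 3.2);
- for i.i.d. samples, Spitzer's criterion and a lower bound on the oscillations (Theorem 3.3);
- for i.i.d. samples and identifiable upper semicontinuous models on a compact space, necessary and sufficient conditions for consistency (Theorem 4.2).

4. The obstacle to convergence is a rare but very large upward jump of the reversed process. Such a jump comes from deleting one particular observation. Random thinning deletes that observation with probability bounded away from zero. After thinning, the criterion is bounded below by a polynomial of degree $k$ in independent Bernoulli variables, and such a polynomial is at least its mean with probability bounded below in terms of $k$. A jump that is *possible* is therefore followed, with fair probability, by a large value that is *observed*. This allows us to stop before the jump.

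The inequality for polynomials is a standard consequence of Bonami's lemma ([2], [15, Chapter 9]). Stopping a martingale before its large jumps is an old device, used for regular martingales by Gundy [8]. Our contribution is the maximal inequality of Proposition 2.2, which makes this device available here, and its consequences.

5. Section 2 contains the domination theorem. Section 3 treats single U-statistics, and Section 4 treats consistency. The examples in Section 5 show which hypotheses cannot be removed.

## 2. Domination at a reversed stopping time

1. Let $(\Omega,\mathcal F,P)$ be a complete probability space on which the finite permutations $\sigma$ of $\mathbf N$ act by measure-preserving maps $T_\sigma$. The main example is the canonical space of an exchangeable sequence, with $T_\sigma X=(X_{\sigma1},X_{\sigma2},\dots)$. Another is the canonical space of a jointly exchangeable array.

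Put $[n]=\{1,\dots,n\}$, and let $\mathcal P_n$ be the group of permutations of $[n]$. Let $\mathcal S_n$ be the $\sigma$-algebra of events invariant under $\mathcal P_n$. If $f$ is integrable or bounded below, then:

$$E(f\mid\mathcal S_n)=\frac1{n!}\sum_{\sigma\in\mathcal P_n}f\circ T_\sigma . \tag{2.1}$$

As in [17], we say that $\mathcal S_\infty=\bigcap_n\mathcal S_n$ is *degenerated* if its events have probability $0$ or $1$. This holds for i.i.d. samples by the Hewitt–Savage law. We assume it only where stated.

2. Fix $k\ge1$. All index sets below are finite subsets of $\mathbf N$ with at least $k$ elements, and all time indices are at least $k$. The letter $J$ denotes a set with exactly $k$ elements. An *array* on $R$ is a family of real numbers $a=(a_J)_{J\subset R}$. We write $a(S)$ for the average of $a_J$ over $J\subset S$.

A family $Z=\{Z_S\}$ of random variables with values in $[-\infty,\infty]$ is said to be *of order $k$* if:

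(2.2) $Z_S\circ T_\sigma=Z_{\sigma S}$ for all $S$ and $\sigma$;

(2.3) whenever $Z_R(\omega)>c$ with $c\in\mathbf R$, there is an array $a$ on $R$ such that $a(R)>c$ and $a(S)\le Z_S(\omega)$ for all $S\subset R$.

The array may depend on $\omega$ in any manner. We write $Z_n=Z_{[n]}$.

The basic example is the family of averages:

$$U_S=\binom{|S|}{k}^{-1}\sum_{J\subset S}Y_J,\qquad Y_J\circ T_\sigma=Y_{\sigma J}, \tag{2.4}$$

where $Y_J$ takes values in $[-\infty,\infty)$. The choice $Y_J=h(X_i:i\in J)$ gives U-statistics. Any measurable supremum of families of order $k$ is again of order $k$. This covers suprema of U-processes, the families $Z\vee M$ with $M\in\mathbf R$, and norms of vector-valued averages. Condition (2.3) also holds when (2.4) is maximized over one incidental parameter for each observation.

The number $a([n+1])$ is the mean of the numbers $a([n+1]\setminus\{i\})$. Hence every family of order $k$ that is bounded below satisfies:

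$$Z_{n+1}\le\frac1{n+1}\sum_{i=1}^{n+1}Z_{[n+1]\setminus\{i\}}=E(Z_n\mid\mathcal S_{n+1}). \tag{2.5}$$

3. Throughout the paper we put $\gamma=5^{-k}/4$ and $\eta=\gamma^2/16$. The following lemma is known (see [15, Chapters 9 and 10]). We include a proof to fix the constants.

**Lemma 2.1**

*Let $f$ be a multilinear polynomial of degree at most $k$ in independent Bernoulli variables $\delta_i$ with parameter $p\in[1/4,3/4]$, and let $s^2=\operatorname{Var}f$. Then:*

$$P(f\ge Ef+\gamma s)\ge\gamma^2 . \tag{2.6}$$

**Proof.** The standardized variables $\xi_i$ satisfy $|E\xi_i^3|\le2/\sqrt3$ and $E\xi_i^4\le7/3$. We show that $Ef^4\le25^k(Ef^2)^2$ by induction on the number of variables.

Write $f=u+\xi v$, where $\xi$ is the last variable, $u$ and $v$ do not involve it, and $v$ has degree at most $k-1$. Expand, use $2|uv^3|\le u^2v^2+v^4$, and then apply the Cauchy–Schwarz inequality and the induction hypothesis:

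$$Ef^4\le Eu^4+9Eu^2v^2+5Ev^4\le25^k\Big((Eu^2)^2+\tfrac95Eu^2\,Ev^2+\tfrac15(Ev^2)^2\Big)\le25^k(Ef^2)^2 .$$

We may assume that $s>0$. Put $g=f-Ef$. Hölder's inequality gives $s^2\le(E|g|)^{2/3}(Eg^4)^{1/3}$, so that $Eg^+=E|g|/2\ge2\gamma s$. On the other hand $Eg^+\le\gamma s+sP(g\ge\gamma s)^{1/2}$. This proves (2.6). □

For a family $Z$ of order $k$ and a level $c\in\mathbf R$, define:

$$D_n=\Big\{\max_{i\le n}Z_{[n]\setminus\{i\}}>c\Big\}\quad(n>k),\qquad \rho_c=\sup\{n>k:\ D_n\text{ occurs}\}, \tag{2.7}$$

with $\rho_c=k$ if no $D_n$ occurs. Note that $D_n\in\mathcal S_n$. Thus $D_n$ warns, one step ahead in reversed time, that the level $c$ may be exceeded.

**Proposition 2.2**

*Let $Z$ be of order $k$, let $m>k$, and let $A\in\mathcal S_\infty$. Then:*

$$P\big(A\cap\{\rho_c\ge m\}\big)\le\frac1\eta\,E(V_m1_A),\qquad V_m=1\wedge\sum_{j\ge\eta m}\frac{1\{Z_j>c\}}{j}. \tag{2.8}$$

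**Proof.** Fix $n\ge m$ and $\omega\in D_n$. Choose $i\le n$ such that $Z_R(\omega)>c$ for $R=[n]\setminus\{i\}$, and take an array $a$ as in (2.3).

Form a random set $S\subset[n]$ by keeping each point independently with probability $p\in[1/4,3/4]$. The event $i\notin S$ has probability at least $1/4$. Conditionally on this event, the sum:

$$f=\sum_{J\subset S}(a_J-c)$$

is a multilinear polynomial of degree at most $k$ in the indicators of the points of $R$. Its mean is $p^k\binom{n-1}k(a(R)-c)>0$. By Lemma 2.1 we have $f>0$ with conditional probability at least $\gamma^2$. When $f>0$, we have $|S|\ge k$ and $Z_S(\omega)\ge a(S)>c$.

Let $q_j$ be the proportion of the $j$-element sets $S\subset[n]$ with $Z_S(\omega)>c$. By (2.1), $q_j=P(Z_j>c\mid\mathcal S_n)(\omega)$. We have shown that:

$$\sum_{j=k}^n\binom njp^j(1-p)^{n-j}q_j\ge\frac{\gamma^2}4\qquad\big(\tfrac14\le p\le\tfrac34\big).$$

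Each binomial weight has integral $1/(n+1)$ over $p\in[0,1]$. Hence $(n+1)^{-1}\sum_jq_j\ge\gamma^2/8=2\eta$. The terms with $j<\eta n$ contribute at most $\eta$. Moreover:

$$\frac1{n+1}\sum_{\eta n\le j\le n}1\{Z_j>c\}\le V_m .$$

It follows that $E(V_m\mid\mathcal S_n)\ge\eta$ on $D_n$ for every $n\ge m$. Doob's inequality for the nonnegative reversed martingale $E(V_m1_A\mid\mathcal S_n)$ now gives (2.8). □

4. A *reversed stopping time* is a map $\rho:\Omega\to\{k,k+1,\dots\}$ such that $\{\rho=n\}\in\mathcal S_n$ for all $n$. Constants are examples. The event $\{\rho_c<\infty\}$ belongs to $\mathcal S_\infty$, and $\rho_c$ becomes a reversed stopping time when it is redefined as $k$ outside this event.

An adapted sequence $W_n$ is called a *reversed submartingale in the wide sense* if $EW_n^+<\infty$ and $E(W_n\mid\mathcal S_{n+1})\ge W_{n+1}$ for all $n$. Apply the usual convergence theorem to $W_n\vee M$ and let $M\downarrow-\infty$. This shows that:

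$$W_n\text{ converges a.s. in }[-\infty,\infty),\qquad E\big(\lim_nW_n\big)=\inf_nEW_n . \tag{2.9}$$

**Proposition 2.3**

*Let $Z$ be of order $k$, and let $\rho$ be a reversed stopping time with $EZ_\rho^+<\infty$. Then $Z_{n\vee\rho}$ is a reversed submartingale in the wide sense.*

**Proof.** The sequence is adapted. Suppose first that $Z$ is bounded below. The event $\{\rho>n\}$ belongs to $\mathcal S_{n+1}$, and on it $Z_{n\vee\rho}=Z_{(n+1)\vee\rho}$. On its complement the two variables are $Z_n$ and $Z_{n+1}$, and (2.5) applies. Hence:

$$E(Z_{n\vee\rho}\mid\mathcal S_{n+1})\ge Z_{(n+1)\vee\rho},$$

and all expectations are at most $EZ_{k\vee\rho}=EZ_\rho<\infty$. In general, apply this to $Z\vee M$ and let $M\downarrow-\infty$. □

**Theorem 2.4 (Explosion or Convergence)**

*Let $Z$ be any family of order $k$. Then we have:*

(2.10) *For every $c\in\mathbf R$, the following three events coincide up to null sets:*

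$$\{\rho_c<\infty\},\qquad\{Z_n\le c\text{ for all large }n\},\qquad\Big\{\sum_nn^{-1}1\{Z_n>c\}<\infty\Big\}.$$

*Moreover $Z_n\le c$ for all $n\ge\rho_c$.*

(2.11) *Almost surely, either $\limsup_nZ_n=+\infty$, or $Z_n$ converges in $[-\infty,\infty)$.*

**Proof.** (2.10): If $n\ge\rho_c$, then $D_{n+1}$ does not occur, so $Z_n\le c$. Thus the first event is contained in the second, and the second is contained in the third. The third event $A$ belongs to $\mathcal S_\infty$, and $V_m\to0$ on $A$. By (2.8) and bounded convergence, $P(A\cap\{\rho_c=\infty\})=0$.

(2.11): Let $A=\{\rho_c<\infty\}$. Replace $Z$ by $0$ outside $A$; the new family is still of order $k$. Put $\rho=\rho_c$ on $A$ and $\rho=k$ elsewhere. Then $Z_\rho\le c^+$. By Proposition 2.3 and (2.9), $Z_{n\vee\rho}$ converges a.s. Hence the original sequence converges a.s. on $A$. By (2.10), the union of these events over $c\in\mathbf N$ is $\{\limsup Z_n<\infty\}$ up to a null set. □

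**Theorem 2.5 (Necessity of Domination)**

*Let $Z$ be of order $k$, and let $\mathcal S_\infty$ be degenerated. Then we have:*

(2.12) *For every $c\in\mathbf R$, the probability that $Z_n>c$ infinitely often is $0$ or $1$ according as $\sum_nn^{-1}P(Z_n>c)$ converges or diverges.*

(2.13) *The following statements are equivalent:*

(i) $\limsup_nZ_n<\infty$ *a.s.*

(ii) $Z_\rho\le c$ *a.s. for some reversed stopping time $\rho$ and some $c\in\mathbf R$*

(iii) $EZ_\rho^+<\infty$ *for some reversed stopping time $\rho$*

(iv) $\sum_nn^{-1}P(Z_n>c)<\infty$ *for some $c\in\mathbf R$.*

*For every $\rho$ as in (iii) we have $Z_n\to\inf_mEZ_{m\vee\rho}$ a.s.*

**Proof.** (2.12): If the series converges, apply (2.10). Suppose that it diverges, and put $f_S=1\{Z_S>c\}$, $f_n=f_{[n]}$ and $p_n=Ef_n$.

We first check that $f_S$ and $f_{S'}$ are uncorrelated when $S$ and $S'$ are disjoint and have the same size $m$. By exchangeability, $E(f_Sf_{S'})$ is unchanged if $f_{S'}$ is replaced by its average over all $m$-element sets $S'\subset[N]\setminus S$. This average differs from $E(f_m\mid\mathcal S_N)$ by $O(1/N)$, so it tends to $p_m$ a.s. as $N\to\infty$.

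For $m\le n$, choose $L=\lfloor n/m\rfloor$ disjoint $m$-element sets $S_1,\dots,S_L\subset[n]$. Since $f_n$ is invariant under $\mathcal P_n$, we obtain the following bound of maximal correlation type (compare [5]):

$$\operatorname{Cov}(f_m,f_n)=\operatorname{Cov}\Big(\frac1L\sum_{l=1}^Lf_{S_l},\,f_n\Big)\le\sqrt{\frac{p_mp_n}L}\le\sqrt{\frac{2m}n}\;\frac{p_m+p_n}2 .$$

Put $G_N=\sum_{n\le N}f_n/n$. Using $\sum_{n\ge m}n^{-3/2}\le3m^{-1/2}$ and $\sum_{m\le n}m^{-1/2}\le2n^{1/2}$, we get:

$$\operatorname{Var}G_N\le\sqrt2\sum_{m\le n\le N}\frac{p_m+p_n}{m^{1/2}n^{3/2}}\le5\sqrt2\,EG_N .$$

Since $EG_N\to\infty$, Chebyshev's inequality shows that the increasing sequence $G_N$ tends to infinity a.s.

(2.13): The variable $\limsup Z_n$ is a.s. constant. Hence (i) is equivalent to (iv) by (2.12), and (i) implies (ii) by (2.10). Clearly (ii) implies (iii). Proposition 2.3 and (2.9) show that (iii) implies (i), and they give the value of the limit. □

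5. The same stopping time shows that upward deviations control downward ones.

**Corollary 2.6**

*Let $Z$ be of order $k$, and suppose that $Z_n\to\mu$ a.s. for a constant $\mu\in\mathbf R$. Then for all $\varepsilon,\lambda>0$ and $m\ge k$ we have:*

$$P\Big(\inf_{n\ge m}Z_n<\mu-\lambda\Big)\le\frac\varepsilon{\varepsilon+\lambda}+\frac1\eta\,P\Big(\sup_{n\ge\eta m}Z_n>\mu+\varepsilon\Big). \tag{2.14}$$

**Proof.** Put $c=\mu+\varepsilon$ and $\rho=\rho_c$, which is a.s. finite. Let $W_n=c-Z_{n\vee\rho}$. By Proposition 2.3 and (2.9), the sequence $W_N,W_{N-1},\dots,W_m$ is a nonnegative supermartingale with $EW_N\le\varepsilon$. Therefore:

$$P\Big(\sup_{n\ge m}W_n>\varepsilon+\lambda\Big)\le\frac{\varepsilon}{\varepsilon+\lambda}.$$

On $\{\rho\le m\}$ we have $W_n=c-Z_n$ for all $n\ge m$. By (2.8), $P(\rho>m)$ is at most the last term of (2.14). □

## 3. Limit theorems for U-statistics

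1. In this section $U_n=U_{[n]}$ is given by (2.4), and we write $Y=Y_{[k]}$. No moment of $Y$ is assumed to exist.

**Theorem 3.1 (Kesten's Trichotomy for Every Order)**

*Let $Y$ be real valued. Then almost surely exactly one of the following holds:*

(3.1) $U_n$ *converges to a finite limit*

(3.2) $U_n\to+\infty$ *or* $U_n\to-\infty$

(3.3) $\liminf_nU_n=-\infty$ *and* $\limsup_nU_n=+\infty$.

*If $\mathcal S_\infty$ is degenerated, then the case that occurs and the limit are nonrandom.*

**Proof.** Both $U$ and $-U$ are of order $k$. Apply (2.11) to each of them. □

**Theorem 3.2 (Converse of Hoeffding's Law)**

*Let $Y$ take values in a separable Banach space. Then we have:*

(3.4) $U_n$ *converges in norm a.s. on the event $\{\sup_n\|U_n\|<\infty\}$.*

(3.5) *If $\mathcal S_\infty$ is degenerated, then $U_n$ converges in norm a.s. if and only if $E\|U_\rho\|<\infty$ for some reversed stopping time $\rho$. For every such $\rho$ the limit equals $EU_\rho$.*

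**Proof.** The averages $U$ satisfy the first relation in (2.5) with equality. The argument of Proposition 2.3 and induction on $n$ therefore give, for every reversed stopping time $\rho$, the pointwise identity:

$$\frac1{n!}\sum_{\sigma\in\mathcal P_n}U_\rho\circ T_\sigma=U_{n\vee\rho}. \tag{3.6}$$

If $E\|U_\rho\|<\infty$, then the left-hand side is $E(U_\rho\mid\mathcal S_n)$. It converges a.s. in norm to $E(U_\rho\mid\mathcal S_\infty)$ by the reversed martingale theorem, which holds in every Banach space [3].

The family $\|U_S\|$ is of order $k$, being a supremum over linear functionals. Let $\rho_c$ be defined from this family. Replace $Y_J$ by $0$ and $\rho_c$ by $k$ outside $\{\rho_c<\infty\}$. Then $\|U_{\rho_c}\|\le c$ for $c>0$, and the preceding paragraph applies. Letting $c$ run through $\mathbf N$ and using (2.10), we obtain (3.4). In the degenerated case a single $c$ suffices, and (3.5) follows. □

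Hoeffding's theorem is the sufficiency in (3.5) with $\rho=k$. Taking the Banach space to be $C(\Theta)$, we see that a U-process with continuous kernel on a compact metric space converges uniformly as soon as it is uniformly bounded.

2. We next consider the sums $\Sigma_n=\sum_{J\subset[n]}Y_J$. For $k=1$ the equivalences below are classical ([18], [11]; see [12] for stationary sequences). They say in particular that a drift to $-\infty$ cannot be slower than $n^k$.

**Theorem 3.3 (Spitzer's Criterion for Every Order)**

*Let $\mathcal S_\infty$ be degenerated, and let $Y$ be real valued with $0<EY^2\le\infty$. Then the following statements are equivalent:*

(3.7) $\sum_nn^{-1}P(\Sigma_n>0)<\infty$

(3.8) $\Sigma_n\to-\infty$ *a.s.*

(3.9) $U_n$ *converges a.s. to a limit in $[-\infty,0)$.*

*If they fail, then for a constant $\kappa_k>0$ depending only on $k$ we have:*

$$\limsup_nn^{-k/2}\,\Sigma_n\ge\kappa_k\,(EY^2)^{1/2}\quad\text{a.s.} \tag{3.10}$$

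**Proof.** Clearly (3.9) implies (3.8). By (2.12), (3.8) implies (3.7), and (3.10) excludes (3.7). It remains to prove (3.10) when (3.9) fails.

The left-hand side of (3.10) is a.s. constant. Suppose that it is smaller than some $K\in(0,\infty)$. Then $\limsup U_n\le0$. Since (3.9) fails, Theorem 3.1 gives $U_n\to0$ a.s.

The numbers $c_n=Kn^{k/2}/\binom nk$ decrease, and a.s. $U_n\le c_n$ for all large $n$. Apply (2.14) with $\mu=0$ and $\varepsilon=\lambda=c_\ell$, where $\ell=\lceil\eta m\rceil$. As $m\to\infty$ we obtain:

$$P(U_m<-c_\ell)\le\tfrac12+o(1),\qquad\binom mkc_\ell\sim K\eta^{-k/2}m^{k/2}.$$

Fix $0<v<EY^2$. By the reversed martingale theorem and truncation, the average of $Y_J^2$ over $J\subset[m]$ tends to $EY^2$ a.s. Hence for large $m$, with probability at least $1/3$, we have both:

$$\Sigma_m\ge-2K\eta^{-k/2}m^{k/2}\qquad\text{and}\qquad\sum_{J\subset[m]}Y_J^2\ge v\binom mk. \tag{3.11}$$

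Let $\delta_1,\dots,\delta_m$ be independent fair Bernoulli variables, independent of $\omega$, and put:

$$f=\sum_{J\subset[m]}Y_J\prod_{i\in J}\delta_i .$$

Given $\omega$, the mean of $f$ is $2^{-k}\Sigma_m$. Its terms of degree $k$ in the signs $2\delta_i-1$ have coefficients $2^{-k}Y_J$, so its variance is at least $4^{-k}\sum_JY_J^2$. By Lemma 2.1 and (3.11), with probability at least $\gamma^2/3$ we have:

$$2^kf\ge\gamma\sqrt{v\tbinom mk}-2K\eta^{-k/2}m^{k/2}.$$

By exchangeability, $f$ has the law of $\Sigma_\nu$, where $\nu$ is binomial with parameters $m$ and $1/2$ and is independent of $\omega$. (We put $\Sigma_j=0$ for $j<k$.) Since $\nu\le m$ and $\nu\to\infty$ in probability, the choice of $K$ gives $P(f>Km^{k/2})\to0$. Comparing the two estimates, we find:

$$\gamma\sqrt{v/k!}\le\big(2^k+2\eta^{-k/2}\big)K .$$

This holds for every $v<EY^2$ and every positive $K$ exceeding the limit superior. Thus (3.10) holds with $\kappa_k=\gamma\,(k!)^{-1/2}(2^k+2\eta^{-k/2})^{-1}$. □

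## 4. Consistency theorems

1. In this section $\mathcal S_\infty$ is degenerated and $(\Theta,d)$ is a compact metric space, with open balls $b(\theta,r)$. A *model of order $k$* is a collection $\{h_S(\omega,\theta)\}$ which is a family of order $k$ for each $\theta$, and for which $h_S^*(B)=\sup_{\theta\in B}h_S(\theta)$ is measurable for all open and all closed $B$. By the projection theorem, (1.1) is such a model whenever the kernel is jointly measurable with values in $[-\infty,\infty)$.

Each $h^*(B)$ is a family of order $k$. In the notation of [17], define the constants:

$$H^*(B)=\limsup_nh_n^*(B),\qquad H_0^*(B)=\liminf_nh_n^*(B),$$

$$\bar H(\theta)=\inf_{r>0}H^*(b(\theta,r)),\qquad\bar H_0(\theta)=\inf_{r>0}H_0^*(b(\theta,r)).$$

Let $\bar h_n(\theta)=\inf_{r>0}h_n^*(b(\theta,r))$ be the upper semicontinuous envelope of $h_n$. We introduce *the explosion set*:

$$\Theta_e=\{\theta\in\Theta\mid\bar H(\theta)=+\infty\}.$$

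It is closed and nonrandom. By (2.13), a point lies outside $\Theta_e$ if and only if $\sum_nn^{-1}P(h_n^*(B)>c)<\infty$ for some ball $B$ about it and some $c$.

The next result corresponds to (3.11), (3.15) and (3.16) of [17], where it is proved at dominated points.

**Proposition 4.1**

*Let $\theta\notin\Theta_e$. Then we have:*

(4.1) $\bar H_0(\theta)=\bar H(\theta)=\lim_n\bar h_n(\theta)$ *a.s.*

(4.2) *If $h_n(\omega,\cdot)$ is a.s. upper semicontinuous at $\theta$ for all large $n$, then the information function $I(\theta)=\lim_nh_n(\theta)$ exists a.s. and equals $\bar H(\theta)$.*

**Proof.** Choose $r>0$ with $H^*(b(\theta,r))<\infty$, and put $B_j=b(\theta,r/j)$. By (2.13) there are $c$ and a reversed stopping time $\rho$ with $h_\rho^*(B_1)\le c$ a.s. The same $\rho$ serves for every $B_j$. Hence:

$$H_0^*(B_j)=H^*(B_j)=\inf_nE\,h^*_{n\vee\rho}(B_j).$$

As $j\to\infty$, the reversed submartingales $h^*_{n\vee\rho}(B_j)$ decrease to $\bar h_{n\vee\rho}(\theta)$. This limit is therefore a reversed submartingale in the wide sense. Interchanging the two infima and using monotone convergence, we get:

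$$\bar H_0(\theta)=\bar H(\theta)=\inf_nE\,\bar h_{n\vee\rho}(\theta).$$

By (2.9) and degeneracy, the right-hand side is the a.s. limit of $\bar h_n(\theta)$. This proves (4.1). Under the hypothesis of (4.2) we have $\bar h_n(\theta)=h_n(\theta)$ a.s. for all large $n$. □

2. We now impose semicontinuity and identifiability:

(4.3) For each $\theta\in\Theta$, the function $h_n(\omega,\cdot)$ is a.s. upper semicontinuous at $\theta$ for all large $n$.

(4.4) There are $\theta_0\in\Theta$ and $\beta\in\mathbf R$ such that $h_n(\theta_0)\to\beta$ a.s., and $\limsup_nh_n(\theta)<\beta$ a.s. for each $\theta\ne\theta_0$.

The null sets may depend on $\theta$. Following [17], maps $\hat\theta_n:\Omega\to\Theta$ are called *approximating maximums* if $\liminf_nh_n(\hat\theta_n)\ge\beta$ a.s. Among them are all sequences satisfying:

$$h_n(\hat\theta_n)\ge\big(h_n^*(\Theta)-1/n\big)\wedge n . \tag{4.5}$$

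Such sequences always exist, and exact maximum points satisfy (4.5). No measurability of $\hat\theta_n$ is required below.

**Theorem 4.2 (Consistency Without Integrability)**

*Let a model of order $k$ satisfy (4.3) and (4.4). Then we have:*

(4.6) *Almost surely, all accumulation points of a sequence of approximating maximums lie in $\{\theta_0\}\cup\Theta_e$. Each point of this set is a.s. an accumulation point of some such sequence. Thus all approximating maximums converge a.s. to $\theta_0$ if and only if $\Theta_e\subset\{\theta_0\}$.*

(4.7) *If in addition $\theta_0\notin\Theta_e$, then the following statements are equivalent:*

(i) *Every sequence of approximating maximums converges a.s. to $\theta_0$*

(ii) *Some sequence satisfying (4.5) converges a.s. to $\theta_0$*

(iii) $\limsup_nh_n^*(\Theta)<\infty$ *a.s.*

(iv) $E\,h_\rho^*(\Theta)^+<\infty$ *for some reversed stopping time $\rho$*

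(v) $\sum_nn^{-1}P(h_n^*(\Theta)>c)<\infty$ *for some $c\in\mathbf R$.*

**Proof.** (4.6): Put $F=\{\theta_0\}\cup\Theta_e$. If $\theta\notin F$, then $\bar H(\theta)=I(\theta)<\beta$ by (4.2) and (4.4). Thus some ball $B$ about $\theta$ has $H^*(B)<\beta$.

The compact set $K_j=\{\theta\mid d(\theta,F)\ge1/j\}$ is covered by finitely many such balls, so $H^*(K_j)<\beta$. It follows that a.s., for every $j$, an approximating sequence lies outside $K_j$ for all large $n$. This proves the first claim.

The constant sequence $\theta_0$ is approximating. Now let $\theta\in\Theta_e$. Choose $n_0<n_1<\cdots$ so that, with probability at least $1-2^{-j}$, some $n\in(n_{j-1},n_j]$ satisfies $h_n^*(b(\theta,1/j))>\beta$. For $n\in(n_{j-1},n_j]$, let $\hat\theta_n$ be a point of $b(\theta,1/j)$ at which $h_n>\beta$ if there is one, and let $\hat\theta_n=\theta_0$ otherwise. This sequence is approximating. By the Borel–Cantelli lemma, it a.s. accumulates at $\theta$.

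(4.7): Statements (iii), (iv) and (v) are equivalent by (2.13). If (iii) holds, then $\Theta_e$ is empty, and (i) follows from (4.6). Clearly (i) implies (ii).

Suppose that (ii) holds. Choose a ball $B$ about $\theta_0$ and a number $c$ with $H^*(B)<c$. Almost surely, for all large $n$, we have $\hat\theta_n\in B$ and hence $h_n(\hat\theta_n)\le c$. For such $n>c$, (4.5) gives $h_n^*(\Theta)\le c+1$. This is (iii). □

**Remark 4.1**

Let $h_n$ be a U-process with $H^*(B)<c$. Let $\rho$ be the stopping time (2.7) of the family $h^*(B)$, and put $g(\omega,\theta)=h_{\rho(\omega)}(\omega,\theta)$. Then a.s. $g\le c$ on $B$, and as in (3.6):

$$h_n(\omega,\theta)=\frac1{n!}\sum_{\sigma\in\mathcal P_n}g(T_\sigma\omega,\theta)\qquad(n\ge\rho(\omega)).$$

The right-hand side is a U-process of the general form (4.9) of [17], with a kernel that is bounded above and depends on the whole sample. So a U-process of finite order that does not explode eventually coincides with a dominated model of that form.

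## 5. Examples of application and concluding remarks

1. The first example shows that the stopping time in (2.13), (3.5) and (4.7) cannot be replaced by a constant.

**Example 5.1**

Let $X_i=(V_i,W_i)$, where $P(V_i>t)=t^{-4/5}$ for $t\ge1$ and $W_i$ is a fair sign independent of $V_i$. Consider the dyadic observations:

$$Y_{ij}=\theta_0+V_iW_j+V_jW_i .$$

The least squares criterion is $h_n(\theta)=2\theta U_n-\theta^2$, which we take on $\Theta=[\theta_0-1,\theta_0+1]$.

By the Marcinkiewicz law, $\sum_{i\le n}V_i=o(n^{4/3})$ and $\sum_{i\le n}W_i=o(n^{2/3})$ a.s. Therefore:

$$\sum_{i<j\le n}(Y_{ij}-\theta_0)=\Big(\sum_{i\le n}V_i\Big)\Big(\sum_{i\le n}W_i\Big)-\sum_{i\le n}V_iW_i=o(n^2)\quad\text{a.s.}$$

Thus $U_n\to\theta_0$, the set $\Theta_e$ is empty, and all statements in (4.7) hold.

On the event $W_1=\dots=W_m=\pm1$ we have $U_m=\theta_0\pm\frac2m\sum_{i\le m}V_i$. Hence $Eh_m(\theta)^+=\infty$ for every $m\ge2$ and every $\theta\ne0$. Condition (1.2) fails on every ball.

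2. Without integrability, the reversed martingale identity and symmetry are not enough for Theorem 2.4. The bound on the order is needed.

**Example 5.2**

Let the $X_i$ be independent and uniform on $\mathbf R/\mathbf Z$. Put $m_j=16^j$, and define:

$$g_j=2^j\,1\{X_1+\dots+X_{m_j}\in[0,2^{-j})\},\qquad g=\sum_{j\ge1}(-1)^jg_j .$$

Almost surely only finitely many $g_j$ are nonzero. Let $h_n=(n!)^{-1}\sum_{\sigma\in\mathcal P_n}g\circ T_\sigma$, so that $h_n=\sum_j(-1)^jE(g_j\mid\mathcal S_n)$.

For $n\le m_j$ we have $E(g_j\mid\mathcal S_n)=g_j$. Sums of the $X_i$ over two distinct sets of the same size are independent. Thus $E(g_j\mid\mathcal S_{m_j+1})$ has mean $1$ and variance at most $2^j/m_j$. Doob's inequality gives:

$$P\Big(\sup_{n>m_j}|E(g_j\mid\mathcal S_n)-1|>2^{-j}\Big)\le2^{-j}.$$

Also $E(g_j\mid\mathcal S_n)\to1$ a.s. for each $j$. By the Borel–Cantelli lemma and dominated convergence for series:

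$$h_n-\sum_{j:\,m_j<n}(-1)^j\longrightarrow0\quad\text{a.s.}$$

So $h_n$ is a.s. bounded and has the two accumulation points $-1$ and $0$.

**Example 5.3**

The trichotomy also depends on the exclusion of diagonal terms. For standard Cauchy variables, the von Mises statistic $n^{-2}\sum_{i,j\le n}X_iX_j$ is the square of a standard Cauchy variable for every $n$. By the Hewitt–Savage law its limit inferior is $0$ and its limit superior is $+\infty$. Theorem 3.1 excludes this behaviour for every U-statistic, including the sample covariance of an arbitrary bivariate law.

**Example 5.4**

Let $Y_{ij}=-X_iX_j$, where the $X_i$ are independent fair signs. Then $U_n\to0$ a.s. and:

$$\Sigma_n=\tfrac12\Big(n-\Big(\sum_{i\le n}X_i\Big)^2\Big)\le n/2 .$$

Thus for $k=2$ the order $n^{k/2}$ in (3.10) is exact, and not even an iterated logarithm can be added.

3. Kesten [11] also showed that every closed subset of $[-\infty,\infty]$ containing both infinite points is the set of accumulation points of the averages of some i.i.d. sequence. The kernel $(x_1+\dots+x_k)/k$ transfers these examples to order $k$. With Theorem 3.1 this completes the list of possible accumulation sets for U-statistics of i.i.d. samples. For every $k$, they are the single points and the closed sets containing both $-\infty$ and $+\infty$.

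4. Our criteria for explosion are a series of finite-sample probabilities and an integrability condition at a stopping time. We have not obtained a test by explicit integrals of the kernel, as in [6] for $k=1$. Finding one for $k\ge2$ remains open.
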